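\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Refined Bethe Entropy Is the Entropy of Unlabelled Replicas and Is Invariant Under Measurable Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

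\begin{document}
\maketitle

\begin{abstract}
The minima of the Bethe free energy of a factor graph are preserved by deformation retractions. For posets with longer chains this fails, and one may ask what the homotopy invariant object is. We identify it whenever the fundamental group is infinite and treeable, a class that contains free groups, surface groups, amenable groups and their free products. Along any invariant random spanning tree of the group, the Bethe entropies of larger and larger regions decrease to a limit $f$. We show that $f$ solves a coding problem in which no tree appears: storing $n$ independent samples of a diffuse field without their labels takes $\beta\ln n!+nf+o(n)$ nats per site, where $\beta+1$ is the number of edges per site. Hence $f$ does not depend on the tree. We also show that it is the only semicontinuous functional obeying three basic rules of Shannon entropy. This extends Bowen's $f$-invariant canonically to all treeable groups of finite cost, and proves the Rudolph--Weiss orbit equivalence theorem for it. The minima of the refined Bethe free energies converge to the same value along every tree, and the limiting minimizers are Gibbs measures. No such entropy exists for an aspherical complex with infinite fundamental group and positive Euler characteristic.
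\end{abstract}

\section{Introduction}

Variational inference replaces the entropy of a graphical model by a signed sum of entropies of small regions. The resulting Bethe free energy, whose critical points are the fixed points of Belief Propagation \cite{YFW}, depends on the poset of regions. Sergeant-Perthuis and Boitel \cite{SB} proposed to understand this dependence through the homotopy type of the poset. They proved that minima and critical points survive deformation retractions when all chains have length at most $1$. Their statement does not extend as it stands to longer chains, since adding the empty region makes any poset contractible and leaves its free energy unchanged. To go further one has to find out what the Bethe entropy measures, independently of the regions used to write it.

For graphs, a good deal is known. The universal cover is a tree and the fundamental group is free. When the regions are enlarged in this tree, the Bethe entropy decreases to Bowen's $f$-invariant \cite{Bow1}. It obeys a chain rule \cite{Bow2} and does not depend on the free basis \cite{Bow3}. The latter fact comes from counting configurations on finite covers, which is also Vontobel's interpretation of the Bethe entropy \cite{Von}. Seward extended the invariant to virtually free groups \cite{Sew1}, some further groups are discussed in \cite[Section 2.5.1]{Bow4}, and Bowen and Lin proved invariance under bounded orbit equivalence \cite{BL}.

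For a surface, or a connected sum of tori of any dimension, the universal cover is not a tree. The fundamental group still carries invariant \emph{random} spanning trees, called treeings, and each of them gives Bethe entropies and a limit $f_T$. Any two treeings are equivariantly homotopy equivalent: send each edge of one to the path with the same endpoints in the other. This equivalence is only measurable, and the paths need not have finite expected length. The question is whether the Bethe entropy is invariant under such homotopies.

In this article we show that it is. Take $n$ independent samples of a stationary field and forget which sample is which. If the law of the field has no atoms, the least entropy per site of a stationary code for what remains is
\[
h_n=(\cost(T)-1)\ln n!+n\,f_T+o(n)
\]
(Theorem~\ref{thm:main}), where $\cost(T)$ is the number of edges per site. The left-hand side does not involve $T$. The first term therefore reproves Gaboriau's theorem that all treeings have the same cost \cite{Gab1}, and the second gives the invariance of the Bethe entropy. As a consequence, the theorem of Rudolph and Weiss \cite{RW} on orbit equivalence and relative entropy holds for $f$, with no bound on the orbit change (Corollary~\ref{cor:oe}). To our knowledge the formula and this corollary are new even for free groups. We then characterize $f$ by axioms (Theorem~\ref{thm:unique}) and draw the consequences for minima of the free energy (Theorem~\ref{thm:minima}). Some hypothesis on the group is needed (Appendix~\ref{app:obstruction}), although we do not claim that treeability is necessary. We do not treat critical points other than global minima.

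Several ingredients have a history. Section~\ref{sec:enlarge} adapts Bowen's splitting argument and chain rule \cite{Bow1,Bow2} to random trees. Lemma~\ref{lem:gauge} rests on the gradient map of Ornstein and Weiss \cite{OW}, whose effect on entropy was related to cost by Gaboriau and Seward \cite{GS}. The quantity $h_n$ is a relative Rokhlin entropy in the sense of \cite{Sew2}. Counting by types is used as in \cite{Bow3,Von}, and the representation of entropies by subgroups of a symmetric group is due to Chan and Yeung \cite{CY}.

\section{The Bethe Free Energy and its refinements}

\subsection{Posets, Universal Covers, and Treeings}\label{sec:posets}

Let $\A$ be a finite connected poset of regions. It is either the poset of a factor graph, or a family of nonempty subsets of a finite set $I$ that contains the singletons. The variable $i\in I$ takes values in a finite set $E_i$, and each region $a$ carries a factor $\psi_a>0$. For a family $Q=(Q_a)$ of distributions that are compatible under marginalization, the Bethe free energy is
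\[
BT_\A(Q)=-\sum_{a\in\A}\E_{Q_a}[\ln\psi_a]-\sum_{a\in\A}c(a)S(Q_a),
\]
where $S$ is the Shannon entropy and the $c(a)$ are the M\"obius counting numbers \cite{YFW,SB}.

Let $\Gamma$ be the fundamental group of $\A$, which is also that of its order complex \cite{McC}. The variables and factors lift to the universal cover, on which $\Gamma$ acts freely. Choose one lift of each region. A configuration of the cover is then a point of $E^\Gamma$, where $E=\prod_iE_i$. The sum of $-\ln\psi_a$ over the chosen lifts is a function $H:E^\Gamma\to\R$ of finitely many coordinates, the energy per site.

From now on $\Gamma$ is any countably infinite group, with identity $1$. It acts by measure-preserving maps on a standard probability space, which we enlarge when convenient. All random objects are equivariant.

\begin{defn}[Treeing]
A treeing is a random tree $T$ with vertex set $\Gamma$ such that $\cost(T)=\frac12\E[\deg_T(1)]$ is finite. We put $\beta_T=\cost(T)-1$, and call $\Gamma$ treeable if it has a treeing.
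\end{defn}

The edges of $T$ need not be edges of a Cayley graph. For finitely generated groups the finiteness of the cost is automatic \cite{Gab1}, so this is the usual notion of treeability \cite{PP}. Examples are the infinite amenable groups, the finitely generated free groups, the infinite surface groups, the lattices of $SL_2(\R)$, and finite free products of these \cite{Gab2}. Further examples are given in \cite{CGMT}.

For quantities attached to the vertices or the edges of $T$, we write their averages per site as
\[
\Av_v a_v=\E[a_1],\qquad \Av_e a_e=\tfrac12\,\E\sum_{e\ni1}a_e .
\]
Invariance gives the mass transport identity $\E\sum_v m(1,v)=\E\sum_u m(u,1)$ for every equivariant $m\ge0$. In particular $\Av_v\sum_{e\ni v}a_{v,e}=\Av_e\sum_{v\in e}a_{v,e}$.

\subsection{Fields and Environments}

A \emph{field} is an equivariant family $X=(X_v)_{v\in\Gamma}$ of random variables with values in a countable set. An \emph{environment} is a $\Gamma$-invariant $\sigma$-algebra $\F$, and $\F\vee X$ is the environment generated by $\F$ and $X$. We write $S_\F$ for entropies computed under the conditional law given $\F$; they are $\F$-measurable random variables. The pair $(X,\F)$ is \emph{admissible} if
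\[
s(X\mid\F):=\E[S_\F(X_1)]<\infty .
\]
It is \emph{diffuse} if the conditional law of the whole configuration $X$ almost surely has no atom.

An environment is \emph{free} if the action on it is essentially free, that is, if it contains equivariant real labels $(\lambda_v)$ that are almost surely distinct. Adjoining independent uniform labels makes any environment free. Adjoining a field of independent fair bits makes any field diffuse.

\subsection{The Bethe Entropy of a Region System}

Let $(X,\F)$ be admissible and let $T$ be an $\F$-measurable treeing.

\begin{defn}[Region system]
A region system is an $\F$-measurable family $D=(D_u)_{u\in\Gamma}$ of subtrees of $T$, with $u\in D_u$ and with $|D_u|$ bounded by a constant. Its regions are
\[
B_v=\{u: v\in D_u\}\quad(v\in\Gamma),\qquad B_e=B_v\cap B_w\quad(e=\{v,w\}\in T).
\]
Its Bethe entropy, and the refined Bethe entropy of $T$, are
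\[
S_D(X\mid\F)=\Av_vS_\F(X_{B_v})-\Av_eS_\F(X_{B_e}),\qquad f_T(X\mid\F)=\inf_DS_D(X\mid\F).
\]
\end{defn}

The regions form a junction tree. As a poset, with $B_e$ below $B_v$ and $B_w$, it has chains of length $1$ and counting numbers $+1$ and $-1$. Thus $S_D$ is the entropy part of the Bethe free energy of this poset, taken per site. If $|D_u|\le K$, mass transport gives $\E|B_1|\le K$ and bounds both averages by $K\,s(X\mid\F)$. So the regions are finite and $S_D$ is a real number, while $f_T$ may equal $-\infty$.

If $X$ has finitely many components, we also allow a different region system for each component. The index $u$ then runs over the pairs made of a site and a component.

A sequence $D^k$ is \emph{exhausting} if $D^k_u$ increases to $\Gamma$ for every $u$. To obtain one, enumerate $\Gamma=\{g_1=1,g_2,\dots\}$ and let $D^k_u$ be the union of those $T$-paths from $u$ to $ug_1,\dots,ug_k$ that have length at most $k$.

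For an edge $e$, each $D_u$ with $u\notin B_e$ lies on one side of $e$. We call $X$ \emph{$D$-Markov} if, for every $e$, the variables of the two sides are independent given $\F$ and $X_{B_e}$.

\section{Background on additive entropies and replicas}

\subsection{Additive Entropies}

\begin{defn}[Additive entropy]\label{def:additive}
An additive entropy on $\Gamma$ assigns a value $\varphi(X\mid\F)\in[-\infty,\infty)$ to each admissible pair, subject to three rules.
\begin{itemize}
\item[(A1)] $\varphi(X\mid\F)\le s(X\mid\F)$, with equality if the $X_v$ are independent given $\F$.
\item[(A2)] $\varphi((X,Z)\mid\F)=\varphi(X\mid\F)+\varphi(Z\mid\F\vee X)$.
\item[(A3)] $\varphi(X\mid\F)$ depends only on the action on $\F$ and on the conditional law of $X$. It is unchanged when $\F$ is replaced by a larger environment that gives $X$ the same conditional law.
\end{itemize}
It is semicontinuous if it also satisfies the following rule.
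\begin{itemize}
\item[(A4)] If $X^k$ and $X$ have a common finite alphabet, and the conditional laws of $X^k$ converge weakly to that of $X$ almost surely, then $\limsup_k\varphi(X^k\mid\F)\le\varphi(X\mid\F)$.
\end{itemize}
If $\varphi$ is only defined for environments containing a given $\F_0$, we call it an additive entropy over $\F_0$.
\end{defn}

By (A1), an $\F$-measurable field has $\varphi=0$. Applying (A2) in both orders then gives
\begin{equation}\label{eq:recode}
\F\vee X=\F\vee X'\quad\Longrightarrow\quad\varphi(X\mid\F)=\varphi(X'\mid\F).
\end{equation}
So an additive entropy is invariant under measurable recoding.

\subsection{Unlabelled Replicas}

Let $\mathbf X=(X^{(1)},\dots,X^{(n)})$ consist of copies of $X$ that are independent given $\F$. Let $\U_n$ be the environment generated by $\F$ and the multiset $\{X^{(1)},\dots,X^{(n)}\}$ of whole configurations. Equivalently, $\U_n$ consists of the events of $\F\vee\mathbf X$ that are invariant under the symmetric group $\Sn$.

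\begin{defn}[Entropy of unlabelled replicas]
\[
h_n(X\mid\F)=\inf\{\,s(Z\mid\F): Z\text{ is a field with }\F\vee Z=\U_n\,\}.
\]
\end{defn}

Suppose that $(X,\F)$ is diffuse, so that the replicas are almost surely distinct. Fix a Borel total order on configurations. Let $U_v(j)$ be the index $i$ for which $(X^{(i)}_{vg})_{g\in\Gamma}$ is the $j$-th smallest. Then $U$ is a field with values in $\Sn$, and relabelling the replicas multiplies all the $U_v$ on the left by one permutation. Therefore
\begin{equation}\label{eq:U}
U_v^{-1}U_w\text{ is }\U_n\text{-measurable},\qquad U_1\text{ is uniform given }\U_n,\qquad\U_n\vee U=\F\vee\mathbf X .
\end{equation}

\section{The Bethe entropy under refinement and under symmetrization}

Throughout this section $T$ is an $\F$-measurable treeing.

\subsection{Under the enlargement of regions}\label{sec:enlarge}

\begin{prop}\label{prop:mono}
Let $(X,\F)$ be admissible.
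\begin{enumerate}
\item If $D_u\subseteq D'_u$ for all $u$, then $S_{D'}(X\mid\F)\le S_D(X\mid\F)$.
\item Along every exhausting sequence, $S_{D^k}(X\mid\F)$ decreases to $f_T(X\mid\F)$.
\item If $X$ is $D$-Markov, then $f_T(X\mid\F)=S_D(X\mid\F)$.
\end{enumerate}
The same statements hold when the components of $X$ have different region systems.
\end{prop}

\begin{proof}
We abbreviate $S_\F(X_B)$ to $S(B)$. For (1), we may add one layer at a time, and so assume that $D'_u$ lies within distance $1$ of $D_u$. For an edge $e=\{v,w\}$ put
\[
N_{w\to v}=\{u: w\in D_u,\ v\in D'_u\setminus D_u\}\subseteq B_w .
\]
In a tree, two adjacent vertices cannot both be at distance exactly $1$ from a subtree. Hence
\[
B'_v=B_v\cup\bigcup_{w\sim v}N_{w\to v},\qquad B'_e=B_e\cup N_{w\to v}\cup N_{v\to w}.
\]
Subadditivity gives
\begin{equation}\label{eq:vertex}
S(B'_v)-S(B_v)\le\sum_{w\sim v}S(N_{w\to v}\mid B_v).
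\end{equation}
Since $B_e\subseteq B_v$ and $B_e\cup N_{w\to v}\subseteq B_w$, we also have
\begin{equation}\label{eq:edge}
\begin{aligned}
S(B'_e)-S(B_e)&=S(N_{w\to v}\mid B_e)+S(N_{v\to w}\mid B_e\cup N_{w\to v})\\
&\ge S(N_{w\to v}\mid B_v)+S(N_{v\to w}\mid B_w).
\end{aligned}
\end{equation}
The right-hand sides have the same average per site, which proves (1).

For (2), let $D$ be any region system. Then $S_{D^k}\le S_{D\cap D^k}$ by (1), and $S_{D\cap D^k}\to S_D$ by dominated convergence.

For (3), note that $N_{w\to v}$ lies on the $w$-side of $e$. The set $B_v$ and the sets $N_{w'\to v}$ with $w'\ne w$ lie in the union of $B_e$ and the $v$-side. The same holds with $v$ and $w$ exchanged, so \eqref{eq:vertex} and \eqref{eq:edge} are equalities. Two conditionally independent families stay so after conditioning on a part of each, so $X$ is also $D'$-Markov. By induction $S_{D'}=S_D$ for every $D'\supseteq D$, and (3) follows from (2).

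These arguments only use that each variable has its own subtree. They therefore apply to fields with several components.
\end{proof}

\begin{prop}\label{prop:axioms}
$f_T$ is a semicontinuous additive entropy over the environment generated by $T$.
\end{prop}

\begin{proof}
Fix an exhausting sequence $D^k$ that depends only on $T$, with regions $B^k$. By Proposition~\ref{prop:mono}, it computes $f_T$ in every environment, which gives (A3). The system $D_u=\{u\}$ has $S_D=s$, and a conditionally independent field is Markov for it. This gives (A1). In the situation of (A4), each $S_D$ converges by dominated convergence, so their infimum is upper semicontinuous.

For (A2), give $X$ the system $D^k$ and $Z$ the system $D^l$. The resulting Bethe entropy $S_{k,l}$ is nonincreasing in each index, so $f_T((X,Z)\mid\F)=\lim_l\lim_kS_{k,l}$. By Shannon's chain rule,
\[
S_{k,l}=S_{D^k}(X\mid\F)+\Av_vS_\F\bigl(Z_{B^l_v}\mid X_{B^k_v}\bigr)-\Av_eS_\F\bigl(Z_{B^l_e}\mid X_{B^k_e}\bigr).
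\]
As $k\to\infty$, both $B^k_v$ and $B^k_e$ increase to $\Gamma$. By martingale and dominated convergence, the difference of the last two terms tends to the real number $S_{D^l}(Z\mid\F\vee X)$. Now let $l\to\infty$.
\end{proof}

\subsection{Under forgetting the labels of replicas}

In this subsection $\F$ is free, and each edge of $T$ is oriented from its smaller label to its larger one.

\begin{lem}\label{lem:gauge}
Let $\varphi$ be an additive entropy over $\F$, let $\G\supseteq\F$, and let $W$ be a field with values in a finite group $G$. For an edge $e$ oriented from $v$ to $w$, put $\nabla_e=W_v^{-1}W_w$. Suppose that, given $\G$, the variables $W_1$ and $(\nabla_e)_{e\in T}$ are mutually independent and $W_1$ is uniform. Then
\[
\varphi(W\mid\G)=\Av_eS_\G(\nabla_e)-\beta_T\ln|G| .
\]
\end{lem}

\begin{proof}
We regard $\nabla$ as a field by storing $\nabla_e$ at the origin of $e$. It is admissible because the cost is finite, and (A1) gives $\varphi(\nabla\mid\G)=\Av_eS_\G(\nabla_e)$.

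Let $W'$ be a copy of $W$ that is independent of it given $\G\vee\nabla$. Since $T$ is connected, the field $C_v=W_v(W'_v)^{-1}$ is constant in $v$. Its value is uniform and independent of $\G\vee W'$. By (A3) and \eqref{eq:recode},
\[
\varphi(W\mid\G\vee\nabla)=\varphi(W\mid\G\vee W')=\varphi(C\mid\G\vee W')=\varphi(C\mid\F).
\]
This number, which we call $\kappa$, does not depend on $W$ or $\G$. By (A2),
\[
\varphi(W\mid\G)=\Av_eS_\G(\nabla_e)+\kappa .
\]
To compute $\kappa$, take the $W_v$ independent and uniform. Since $T$ has no cycle, $W_1$ and the $\nabla_e$ are independent and uniform. The identity then reads $\ln|G|=\cost(T)\ln|G|+\kappa$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $(X,\F)$ be admissible and diffuse. For every additive entropy $\varphi$ over $\F$ and every $n$,
\[
h_n(X\mid\F)\ge\beta_T\ln n!+n\,\varphi(X\mid\F).
\]
\end{prop}

\begin{proof}
Let $Z$ be an admissible field with $\F\vee Z=\U_n$. By (A2) and (A3), $\varphi(\mathbf X\mid\F)=n\varphi(X\mid\F)$. By \eqref{eq:U}, the fields $\mathbf X$ and $(Z,U)$ generate the same environment over $\F$. Hence
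\[
n\varphi(X\mid\F)=\varphi(Z\mid\F)+\varphi(U\mid\U_n).
\]
The first term is at most $s(Z\mid\F)$. By \eqref{eq:U} and Lemma~\ref{lem:gauge}, the second equals $-\beta_T\ln n!$.
\end{proof}

The next proposition gives a code that matches this bound. A separator $B_e$ enters the Bethe entropy with a negative sign, and in the code it produces a saving: the more the replicas differ on $B_e$, the fewer ways there are to match them across $e$.

\begin{prop}\label{prop:upper}
Let $(X,\F)$ be admissible and diffuse. For every region system $D$,
\[
h_n(X\mid\F)\le\beta_T\ln n!+n\,S_D(X\mid\F)+o(n).
\]
\end{prop}

\begin{proof}
Fix $n$ and $\varepsilon>0$.

\medskip\noindent\underline{First part: the code.}
Since $\F$ is free and $\Gamma$ is infinite, the marker lemma \cite[Lemma 6.7]{KM} gives an $\F$-measurable set $R\subseteq\Gamma$ that is almost surely nonempty and has $\PP(1\in R)\le\varepsilon$. Each $v\notin R$ chooses as its parent $p(v)$ the neighbour with the smallest label among those closer to $R$ in $T$. Following parents leads from $v$ to a point $\rho(v)\in R$, and $\rho(v)=v$ on $R$. Distinct vertices have distinct parent edges $\{v,p(v)\}$. The other edges therefore have density
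\[
\cost(T)-\PP(1\notin R)\le\beta_T+\varepsilon .
\]

At $v$ we list the replicas in the order $U_{\rho(v)}$ and restrict them to $B_v$. This gives the array
\[
\mathbf x_v=\Bigl(X_{B_v}^{(U_{\rho(v)}(j))}\Bigr)_{1\le j\le n}.
\]
For $e\ni v$, let $\mathbf x_{v,e}$ be its restriction to $B_e$. Let $t_v$ and $t_e$ be the types of these arrays, that is, the multisets of their entries. The type $t_e$ is the same from both ends of $e$, and it is determined by $t_v$ and $\F$. Let $M_v$ and $M_e$ be the numbers of arrays of type $t_v$ and $t_e$.

The group $\Sn$ acts transitively on the arrays of a given type. So each array of type $t_e$ has exactly $M_v/M_e$ extensions of type $t_v$, and exactly $n!/M_e$ permutations carry one given array of type $t_e$ to another. For $e=\{v,w\}$, the permutation $\pi_{vw}=U_{\rho(v)}^{-1}U_{\rho(w)}$ satisfies $\mathbf x_{v,e}\circ\pi_{vw}=\mathbf x_{w,e}$. It is the identity on parent edges.

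We let $Z_v$ record the following data.
\begin{enumerate}
\item The type $t_v$.
\item If $v\in R$, the rank of $\mathbf x_v$ among the $M_v$ arrays of type $t_v$. If $v\notin R$ and $e$ is its parent edge, the rank of $\mathbf x_v$ among the $M_v/M_e$ extensions of $\mathbf x_{p(v),e}$.
\item For each edge $e$ oriented from $v$ to $w$ that is not a parent edge, the rank of $\pi_{vw}$ among the $n!/M_e$ permutations $\pi$ with $\mathbf x_{v,e}\circ\pi=\mathbf x_{w,e}$.
\end{enumerate}
Everything is written in coordinates centred at $v$, and ranks refer to enumerations fixed in advance. Thus $Z$ is a field. It is unchanged when the replicas are relabelled, so it is $\U_n$-measurable.

Conversely, $Z$ and $\F$ determine each $\mathbf x_v$, by induction on the distance from $v$ to $R$. They then determine every $\pi_{vw}$. Since $T$ is connected, these permutations bring all the arrays into one common order. Since $v\in B_v$, we recover the $n$ configurations up to that order. Hence $\F\vee Z=\U_n$.

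\medskip\noindent\underline{Second part: its entropy.}
Given $\F$ and $t_v$, each rank in $Z_v$ lies in a range of known size. We bound its entropy by the logarithm of that size. Every vertex contributes $\ln M_v$, every edge contributes $-\ln M_e$ exactly once, and each edge that is not a parent edge also contributes $\ln n!$. So
\[
s(Z\mid\F)\le\Av_v\bigl[S_\F(t_v)+\ln M_v\bigr]-\Av_e\ln M_e+(\beta_T+\varepsilon)\ln n! .
\]
A sequence of independent identically distributed variables is uniform given its type. Hence $S_\F(t_v)+\E[\ln M_v\mid\F]=nS_\F(X_{B_v})$, and likewise for edges. Letting $\varepsilon\to0$, we obtain
\[
h_n(X\mid\F)\le\beta_T\ln n!+nS_D(X\mid\F)+\Av_eS_\F(t_e).
\]
It remains to see that the last term is $o(n)$. Let $\xi$ have finite entropy, let $V$ be a finite set of its values, and let $\xi_V$ be obtained by merging these values into one. The type of $n$ samples of $\xi$ has entropy at most $|V|\ln(n+1)+nS(\xi_V)$, and $S(\xi_V)\to0$ as $V$ grows. Thus $S_\F(t_e)/n\to0$ almost surely. Since $S_\F(t_e)/n\le S_\F(X_{B_e})$, dominated convergence finishes the proof.
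\end{proof}

\section{The main result: the Bethe entropy and its minima under measurable homotopy}

\subsection{Invariance}

\begin{thm}\label{thm:main}
Let $(X,\F)$ be admissible and let $T$ be an $\F$-measurable treeing.
\begin{enumerate}
\item If $\F$ is free and $(X,\F)$ is diffuse, then, in $[-\infty,\infty)$,
\[
\lim_{n\to\infty}\frac{h_n(X\mid\F)-\beta_T\ln n!}{n}=f_T(X\mid\F).
\]
\item In all cases, every other $\F$-measurable treeing $T'$ satisfies $\beta_{T'}=\beta_T$ and
\[
f_{T'}(X\mid\F)=f_T(X\mid\F).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (1), Propositions~\ref{prop:axioms} and~\ref{prop:lower} show that each quotient is at least $f_T(X\mid\F)$. By Proposition~\ref{prop:upper}, the upper limit is at most $S_D(X\mid\F)$ for every $D$.

For (2), rule (A3) lets us assume that $\F$ is free. Let $L$ be a field of independent fair bits, independent of everything else. Applying (1) to $L$ shows that $h_n(L\mid\F)/\ln n!$ tends to $\beta_T$ and also to $\beta_{T'}$, so these are equal. Applying (1) to $(X,L)$ then gives $f_T(X\mid\F)+\ln2=f_{T'}(X\mid\F)+\ln2$.
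\end{proof}

Let $\Gamma$ be treeable. For any admissible pair we define
\[
f(X\mid\F)=f_T(X\mid\F\vee T),
\]
where $T$ is a treeing independent of $\F\vee X$. Two such treeings can be adjoined at the same time, so by Theorem~\ref{thm:main} and (A3) the value does not depend on the choice. For the same reason it can be computed along any treeing that is already $\F$-measurable. By Proposition~\ref{prop:axioms}, $f$ is a semicontinuous additive entropy on $\Gamma$. On a free group it is Bowen's relative $f$-invariant (Appendix~\ref{app:bowen}).

The group itself may also be changed.

\begin{cor}[Orbit equivalence]\label{cor:oe}
Let treeable groups $\Gamma,\Gamma'$ act on $(\Omega,\PP)$ and $(\Omega',\PP')$. Let $(X,\F)$ and $(X',\F')$ be admissible pairs that generate the two $\sigma$-algebras, with $\F$ and $\F'$ free. Let $A\in\F$ and $A'\in\F'$ meet almost every orbit. Suppose that $\theta:A\to A'$ is an isomorphism for the normalized measures, and that it carries the restrictions of $\F$ and of the $\Gamma$-orbits onto those of $\F'$ and of the $\Gamma'$-orbits. Suppose also that, for each $g\in\Gamma$, the element of $\Gamma'$ taking $\theta(\omega)$ to $\theta(g\omega)$ is an $\F$-measurable function of $\omega\in A\cap g^{-1}A$. Then
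\[
\frac{f_\Gamma(X\mid\F)}{\PP(A)}=\frac{f_{\Gamma'}(X'\mid\F')}{\PP'(A')} .
\]
\end{cor}

\begin{proof}
Call a site $v$ marked if $v^{-1}\omega\in A$. Attach an independent fair bit to each marked site. This adds $\ln2$ to both sides and makes both pairs diffuse. Since the orbit change is $\F$-measurable, $\theta$ extends to the spaces of replicas, with the same properties.

In the definition of $h_n$ we may restrict to fields that are blank at unmarked sites. Indeed, move each $Z_v$ to the first marked site among $vg_1,vg_2,\dots$. This assignment is $\F$-measurable, and it is finite-to-one by mass transport. It does not change $\F\vee Z$, and it does not increase $s(Z\mid\F)$.

Such a field is a function on the part of the replica space that lies over $A$. It generates $\U_n$ exactly when it is symmetric and its values along the restricted orbit determine the multiset of replicas within each fibre over $\F$. This condition is the same for $\Gamma$ and $\Gamma'$. Hence $h_n/\PP(A)=h'_n/\PP'(A')$. Now apply Theorem~\ref{thm:main}(1), first to the bits alone to match the coefficients of $\ln n!$, and then to the whole field.
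\end{proof}

For amenable groups this is the theorem of Rudolph and Weiss \cite{RW}. Taking for $A$ a coset of a subgroup of finite index gives Seward's subgroup formula \cite{Sew1}, now for treeable groups. The corollary neither contains nor follows from \cite{BL}, where the orbit change is bounded but may depend on $X$.

\subsection{Uniqueness}

\begin{thm}\label{thm:unique}
Let $\Gamma$ be treeable. Every additive entropy $\varphi$ on $\Gamma$ satisfies $\varphi\le f$. If $\varphi$ is semicontinuous, then $\varphi(X\mid\F)=f(X\mid\F)$ whenever $X$ has a finite alphabet.
\end{thm}

\begin{proof}
By (A3) we may assume that $\F$ is free and contains a treeing $T$. For diffuse pairs, Propositions~\ref{prop:lower} and~\ref{prop:upper} give $\varphi\le f$. Adjoining fair bits adds $\ln2$ to both sides, so the inequality holds in general.

Now let $X$ have a finite alphabet. Let $\G$ be generated by $\F$ and infinitely many replicas $X^{(1)},X^{(2)},\dots$, which together with $X$ are independent given $\F$. Fix $n$ and an $\F$-measurable region system $D$. For each edge put
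\[
G_e=\bigl\{\pi\in\Sn: X^{(\pi(j))}_{B_e}=X^{(j)}_{B_e}\text{ for all }j\le n\bigr\}.
\]
Given $\G$, let $W$ be the $\Sn$-valued field in which $W_1$ is uniform, each $\nabla_e$ is uniform on $G_e$, and these variables are independent. Every $W_v$ is then uniform and independent of $\nabla$, so this law is equivariant. By Lemma~\ref{lem:gauge}, $\varphi(W\mid\G)$ and $f(W\mid\G)$ are the same real number.

Put $J_v=W_v^{-1}(1)$ and $Y_v=X_v^{(J_v)}$. The field $Y$ is a function of $W$ and $\G$, so
\[
\varphi(Y\mid\G)+\varphi(W\mid\G\vee Y)=f(Y\mid\G)+f(W\mid\G\vee Y).
\]
Both sums are finite and $\varphi\le f$ term by term. Hence $\varphi(Y\mid\G)=f(Y\mid\G)$.

Given $\G$, the field $J$ is a Markov chain indexed by $T$ with uniform marginals. Across $e=\{v,w\}$, the index $J_w$ is uniform among the replicas that agree with replica $J_v$ on $B_e$. If $u\in B_v$, then $u\in B_e$ for every edge $e$ between $u$ and $v$. It follows that $Y_{B_v}=X^{(J_v)}_{B_v}$, so $Y_{B_v}$ has the empirical law of the $n$ replicas. Moreover $J_v$ and $J_w$ are independent given $\G$ and $Y_{B_e}$, so $Y$ is $D$-Markov. By Proposition~\ref{prop:mono}, the law of large numbers and dominated convergence,
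\[
\varphi(Y\mid\G)=S_D(Y\mid\G)\longrightarrow S_D(X\mid\F)\qquad(n\to\infty).
\]

Take an exhausting sequence $D^k$. Choose $n_k\to\infty$ so that the corresponding fields satisfy $\varphi(Y^k\mid\G)\ge S_{D^k}(X\mid\F)-1/k$. Every finite set of sites eventually lies in $B^k_1$. So the conditional law of $Y^k$ given $\G$ converges almost surely to that of $X$. By (A3) and (A4),
\[
\varphi(X\mid\F)=\varphi(X\mid\G)\ge\limsup_k\varphi(Y^k\mid\G)\ge f(X\mid\F).\qedhere
\]
\end{proof}

On an infinite amenable group, the relative Kolmogorov--Sinai entropy satisfies (A1)--(A4); the chain rule is proved in \cite{WZ}. It therefore coincides with $f$ on fields with a finite alphabet.

\subsection{Minima}

We return to the poset $\A$, its fundamental group $\Gamma$ and the energy $H$ of Section~\ref{sec:posets}. Let $\nu$ be a $\Gamma$-invariant probability measure on $E^\Gamma$. We write $S_D(\nu)$ and $f(\nu)$ for the entropies of a field of law $\nu$ that is independent of $T$ and $D$, and we put
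\[
BT_D(\nu)=\E_\nu[H]-S_D(\nu),\qquad BT_\infty(\nu)=\E_\nu[H]-f(\nu).
\]
Explicitly, $S_D(\nu)=\sum_ac_D(a)S(\nu_a)$, where $a$ runs over the finite subsets of $\Gamma$ and
\[
c_D(a)=\PP(B_1=a)-\Av_e1[B_e=a].
\]
So $BT_D$ is a Bethe free energy whose counting numbers are averaged over a random tree, as in \cite{WJW}. By Theorem~\ref{thm:main}, $BT_\infty$ depends on the poset only through the action of $\Gamma$ on configurations and through the energy. By \eqref{eq:recode}, it is preserved by every equivariant measurable recoding that preserves the mean energy.

\begin{thm}\label{thm:minima}
Suppose that the fundamental group of $\A$ is infinite and treeable.
\begin{enumerate}
\item For every treeing and every exhausting sequence, $\min BT_{D^k}$ increases to $\min BT_\infty$. Every limit point of minimizers of $BT_{D^k}$ minimizes $BT_\infty$.
\item Every minimizer of $BT_\infty$ is a Gibbs measure for $H$.
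\item If $\A$ is a factor graph, then $\min BT_\infty=\min BT_\A$. The minimizers of $BT_\A$ are exactly the families of marginals of the minimizers of $BT_\infty$.
\item Suppose that $tH$ has a unique invariant Gibbs measure for almost every $t\in[0,1]$. Consider covers of $\A$ of finite degrees $n_j$ in which each $g\ne1$ fixes $o(n_j)$ sheets, and let $Z_j$ be their partition functions. Then $-\frac1{n_j}\ln Z_j\to\min BT_\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The functions $BT_{D^k}$ are continuous on a compact set and increase to $BT_\infty$. The latter is finite at the uniform product measure. Let minimizers $\nu_k$ converge to $\nu$ along a subsequence. For each $l$,
\[
BT_{D^l}(\nu)=\lim_kBT_{D^l}(\nu_k)\le\lim_k\min BT_{D^k}\le\inf BT_\infty .
\]
Letting $l\to\infty$ proves (1).

(2) Let $X$ have a minimizing law $\nu$, and let $V\ni1$ be a finite set of sites on which $H$ depends. Let $\gamma_v$ be the Gibbs conditional law at $v$; it depends on the sites of $vV^{-1}V\setminus\{v\}$. Let $L$ be an independent field of fair bits. Let $\Lambda$ be the set of $v$ such that $L_v=1$ and $L$ vanishes on $vV^{-1}V\setminus\{v\}$. No translate of $V$ contains two points of $\Lambda$.

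Erase the values of $X$ on $\Lambda$ to get a field $X^\circ$, and let $\G$ be generated by $L$ and $X^\circ$. Fill in the erased sites independently with the laws $\gamma_v$, to get a field $X'$ of law $\nu'$. By (A1)--(A3),
\[
f(\nu)\le f(X^\circ\mid L)+s(X\mid\G),\qquad f(X'\mid L)=f(X^\circ\mid L)+s(X'\mid\G).
\]
These quantities are finite because $f(\nu)$ is. We also have $f(\nu')\ge f(X'\mid L)$, since $f(\nu')+f(L\mid X')=\ln2+f(X'\mid L)$ and $f(L\mid X')\le\ln2$. Let $p$ be the law of $X_1$ given $\G$. Charging each modified energy term to its point of $\Lambda$, we get
\[
0\ge BT_\infty(\nu)-BT_\infty(\nu')\ge\E\bigl[1[1\in\Lambda]\,\mathrm{KL}(p\,\|\,\gamma_1)\bigr].
\]
So $p=\gamma_1$ whenever $1\in\Lambda$. Let $a\not\ni1$ be a finite set containing $V^{-1}V\setminus\{1\}$. The event that $1\in\Lambda$ and $\Lambda\cap a=\emptyset$ has positive probability and is independent of $X$. Hence the law of $X_1$ given $X_a$ is $\gamma_1$. Letting $a$ grow gives the single-site Gibbs equations, which suffice because the factors are positive.

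(3) The universal cover of the factor graph is a tree. Lift a spanning tree of the factor graph, and contract the lifts $\Delta_v$, $v\in\Gamma$. This gives a deterministic treeing $T$, and we take the chosen lifts of the variables in $\Delta_1$. Give each variable the subtree of $T$ formed by the $\Delta_v$ that contain it or one of its factors. Each $B_e$ is then a single variable. Each $B_v$ is the set of variables of a finite factor tree, which contains one copy of every factor.

On a finite factor tree, the entropy of a law is at most its Bethe entropy, with equality for Markov laws. Cutting an edge of the factor graph at the variable $i$ raises the total coefficient of $S(Q_i)$ by one, and the separator $B_e$ lowers it by one. So, if $Q$ is the family of marginals of $\nu$,
\[
f(\nu)\le S_D(\nu)\le\sum_ac(a)S(Q_a).
\]
Every compatible family $Q$ is the family of marginals of an invariant Markov field on the cover. For this field both inequalities are equalities, by Proposition~\ref{prop:mono}. Thus $BT_\A(Q)$ is the minimum of $BT_\infty$ over the measures with marginals $Q$, which proves (3).

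(4) The function $P(t)=\max_\nu\bigl(f(\nu)-t\E_\nu[H]\bigr)$ is convex, and $P(0)=\ln|E|$. By (2), $P'(t)=-\E_{\nu_t}[H]$ for almost every $t\in[0,1]$, where $\nu_t$ is the invariant Gibbs measure. Let $P_j(t)$ be $\frac1{n_j}$ times the logarithm of the partition function of $tH$ on the $j$-th cover. Then $P_j(0)=\ln|E|$, and $-P_j'(t)$ is the mean energy per sheet.

Pull the Gibbs law of the cover back to $E^\Gamma$ from a uniformly chosen sheet. With probability tending to one, the covering map is injective on any fixed finite set. So every weak limit of these laws is an invariant Gibbs measure. Hence $P_j'(t)\to P'(t)$ almost everywhere, and bounded convergence gives $P_j(1)\to P(1)$.
\end{proof}

\appendix

\section{Free groups and the $f$-invariant}\label{app:bowen}

Let $\Gamma$ be free on $s_1,\dots,s_r$, let $T$ be its Cayley tree, and let $V_k$ be the ball of radius $k$. Write $\bar S(B)=\E[S_\F(X_B)]$. Bowen's relative $f$-invariant \cite{Bow1,Bow2} is $\inf_kF_k$, where
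\[
F_k=\sum_{i=1}^r\bar S(V_k\cup s_iV_k)-(2r-1)\bar S(V_k).
\]
The systems $D^k_u=uV_k$ are exhausting, and $S_{D^k}=\bar S(V_k)-\sum_i\bar S(V_k\cap s_iV_k)$. For $k\ge1$ we have $V_k\cap s_iV_k=V_{k-1}\cup s_iV_{k-1}$. Submodularity and subadditivity then give
\begin{align*}
S_{D^k}-F_k&=\sum_i\bigl[2\bar S(V_k)-\bar S(V_k\cup s_iV_k)-\bar S(V_k\cap s_iV_k)\bigr]\ge0,\\
F_{k-1}-S_{D^k}&=\sum_{s\in\{s_i^{\pm1}\}}\bar S(sV_{k-1}\mid V_{k-1})-\bar S(V_k\mid V_{k-1})\ge0 .
\end{align*}
Hence $\inf_kF_k=f_T(X\mid\F)$.

\section{Homotopy types without an additive entropy}\label{app:obstruction}

Coboundary maps were used in a similar way for sofic entropy in \cite{GS}.

\begin{prop}
Let $\Gamma$ be infinite and be the fundamental group of a finite aspherical complex with Euler characteristic $\chi>0$. Then $\Gamma$ has no additive entropy. This applies to the product of two connected graphs with two independent cycles each.
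\end{prop}

\begin{proof}
Suppose that $\varphi$ is an additive entropy. We omit the trivial environment from the notation. Let $b_j$ be the number of $j$-cells. On the universal cover, let $W^j$ be a uniformly random $j$-cochain and $V^j$ a uniformly random $j$-cocycle, both with coefficients in $\mathbb Z/2$. By (A1), $\varphi(W^j)=b_j\ln2$. The cover is contractible, so $dW^j$ has the law of $V^{j+1}$.

Let $W'$ be a copy of $W^j$ that is independent of it given $dW^j$. Then $W^j-W'$ has the law of $V^j$ and is independent of $W'$. By (A3) and \eqref{eq:recode}, $\varphi(W^j\mid dW^j)=\varphi(V^j)$. Rule (A2) now gives
\[
b_j\ln2=\varphi(V^j)+\varphi(V^{j+1}).
\]
All the terms are therefore finite, and the alternating sum gives $\varphi(V^0)=\chi\ln2>0$.

The field $V^0$ is a single fair bit repeated at every site. Adjoin to the environment an independent Bernoulli set of sites of density $\varepsilon$, and keep the bit only on that set. No information is lost, so (A3), \eqref{eq:recode} and (A1) give $\varphi(V^0)\le\varepsilon\ln2$. For small $\varepsilon$ this is a contradiction.
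\end{proof}

\end{document}
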